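\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\avg}{avg}
\begin{document}
\title[Stein's phenomenon for correlated copies]{Stein's Phenomenon for Copies of a Drifted Gaussian Process with Unknown Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $N$ jointly Gaussian copies of a drifted process with cross-covariances $\Gamma^{i,k}R(s,t)$, where the correlation matrix $\Gamma$ and the covariance function $R$ are both unknown. Only a lower bound $\gamma>0$ on the mean entry of $\Gamma$ is given; $\gamma=1/N$ is valid whenever the correlations are nonnegative. For $N\geqslant 31$, we construct an estimator of the drift whose $\mathbb L^2$-risk never exceeds that of the empirical mean. Its risk is strictly smaller, for every drift, when $\Gamma$ and $R$ have ranks at least $31$ and $30$. For $N\geqslant 100$ and $\gamma=1/N$, such an estimator can also achieve almost all the gain of the best scalar shrinkage if the copies happen to be independent and $R$ has a large effective rank. When an upper bound on the noise variance is known, four copies suffice for domination. At a finite-rank $R$ and an invertible $\Gamma$, no such improvement is possible with three copies, without the bound $\gamma$, or without the product form of the covariances.
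\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Fix $T>0$, and suppose that one observes
\begin{equation}\label{model}
X_t^i=b_0(t)+Z_t^i\ ;\quad t\in[0,T],\ i\in\{1,\dots,N\},
\end{equation}
where $b_0$ is an unknown function and $(Z^1,\dots,Z^N)$ is a centered Gaussian process satisfying
\begin{equation}\label{separable}
\E(Z_s^iZ_t^k)=\Gamma^{i,k}R(s,t)
\end{equation}
for a correlation matrix $\Gamma$ and a covariance function $R$. This is the Gaussian model of Marie \cite{M25}, motivated in particular by the prices of interacting assets. See Comte and Marie \cite{CM23} for diffusions driven by Brownian motions correlated in the same way.

We regard the $X^i$'s as random elements of $\HH=\mathbb L^2([0,T],dt)$ and denote by $C$ the covariance operator with kernel $R$. In fact, $\HH$ may be any real separable Hilbert space in Sections \ref{s_prelim} to \ref{s_sharp}, and (\ref{separable}) then means that $(Z^1,\dots,Z^N)$ has covariance $\Gamma\otimes C$.

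In \cite{M25}, $b_0$ is estimated by the empirical mean $\overline X$, whose risk is
\[
\mathfrak R=\E(\|\overline X-b_0\|^2)=\lambda\tr(C)
\quad\textrm{with}\quad
\lambda=\frac1{N^2}\sum_{i,k=1}^N\Gamma^{i,k}.
\]
The projection estimator of $b_0'$ studied there is also an empirical mean. We ask whether these estimators can be improved, for every $b_0$ and at a fixed sample size, when neither $\Gamma$ nor $C$ is known. The only information on the dependence is a number $\gamma\in(0,1)$ such that
\begin{equation}\label{gamma}
\lambda\geqslant\gamma.
\end{equation}
Every $\Gamma$ whose off-diagonal entries have a nonnegative sum satisfies (\ref{gamma}) with $\gamma=1/N$.

Since Stein \cite{S56} and James and Stein \cite{JS61}, shrinkage has been known to improve the estimation of a normal mean in dimension at least three. Privault and R\'eveillac \cite{PR08} treat the drift of a Gaussian process with known covariance. For an unknown covariance and a fixed quadratic loss, the closest results are those of Berger et al. \cite{BBBCG77} and Gleser \cite{G79,G86}. They rely on a nonsingular Wishart matrix independent of the observed mean. Ch\'etelat and Wells \cite{CW12} allow this matrix to be singular, under the loss weighted by the inverse covariance. For independent observations, see also the asymptotic results of Wang et al. \cite{WTCM14} and the oracle bounds in Hilbert spaces of Utpala and Sriperumbudur \cite{US22}. We know of no published domination result in which the correlations \emph{between the observations} are unknown and unstructured, in addition to their common covariance.

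In Model (\ref{model}), no independent Wishart matrix is available. The error $\overline X-b_0$ is in general correlated with the residuals $X^i-\overline X$, and it may even be a linear combination of them. Moreover, the law of the residuals does not determine $\mathfrak R$. Indeed, this law is unchanged when $(\Gamma,C)$ is replaced by $((1-s)\Gamma+s\mathbf 1\mathbf 1^*,C/(1-s))$ with $s\in(0,1)$. Nevertheless, under (\ref{separable}) and (\ref{gamma}), we prove the following.
\begin{enumerate}
\item If $N\geqslant4$ and an upper bound on $\tr(C)$ is known, there is an estimator which is never worse than $\overline X$. It is strictly better for every $b_0$ when $\rank(\Gamma)\geqslant4$ and $\rank(C)\geqslant3$ (Theorem \ref{th_four}).
\item If $N\geqslant31$, no information on $C$ is needed. The improvement is then strict when $\rank(\Gamma)\geqslant31$ and $\rank(C)\geqslant30$. This is our main result (Theorem \ref{th_main}).
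\item If $N\geqslant100$, this guarantee is compatible with a large gain. When the mean absolute correlation is small and the effective rank of $C$ is large, the gain is almost $1-(1-\gamma/\lambda)^2$ times that of the best deterministic multiple of $\overline X$ (Theorem \ref{th_oracle}). This factor equals $1$ for independent copies and $\gamma=1/N$.
\item If $N\leqslant3$, or if (\ref{gamma}) or (\ref{separable}) is dropped, an estimator which is never worse than $\overline X$ coincides with it whenever $C$ has finite rank and $\Gamma$ is invertible (Proposition \ref{p_sharp}).
\end{enumerate}
Our shrinkage operator is a sum of Hessians of the squared Gram determinant of three residuals. The idea of moving a derivative between the mean and the residuals is Gleser's \cite{G86}. The new point is that an unknown linear mixing of the residuals only multiplies a Gram determinant by a constant. For this reason, the cross term in the risk is a sum of fluxes through ellipsoids, and it is nonnegative for every $\Gamma$.

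The numbers $31$ and $100$ are not claimed to be optimal, and the case $4\leqslant N\leqslant30$ without a variance bound is left open. The universal constants given by the proofs of (1) and (2) are very small, and we have not tried to optimize them.

Section \ref{s_prelim} gathers the tools, and the estimators are studied in Section \ref{s_main}. Section \ref{s_sharp} contains the negative results. Section \ref{s_back} returns to the estimation of $b_0'$ and to a financial model.

\medskip\noindent{\bf Notations:}
\begin{enumerate}
\item The eigenvalues of a nonnegative operator or quadratic form $B$ are $\mu_1(B)\geqslant\mu_2(B)\geqslant\cdots$, completed by zeros. The compression of $B$ to a subspace $E$ is $B_E$.
\item $t_k=\sum_{j\geqslant k}\mu_j(C)$, so that $t_1=\tr(C)$. The effective rank of $C\neq0$ is $\mathfrak r(C)=t_1/\mu_1(C)$.
\item $\|.\|$ is the norm of $\HH$, $|.|$ is the Euclidean norm, and $\avg$ is the average over a finite set.
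\item Unless otherwise stated, the constants hidden in $\lesssim$ and $\asymp$ are universal.
\end{enumerate}

\section{Preliminaries on Gaussian samples and quadratic forms}\label{s_prelim}
\begin{definition}
A separable $n$-sample is a family $(x,Y_1,\dots,Y_n)$ in $\HH$ such that $x=\theta+\zeta$, where $\theta$ is deterministic and $(\zeta,Y_1,\dots,Y_n)$ is centered Gaussian with covariance
\[
\Lambda\otimes C,\qquad
\Lambda=\begin{pmatrix}\lambda&\ell^*\\ \ell&A\end{pmatrix}\succeq0.
\]
\end{definition}
We identify $Y$ with the operator $a\mapsto\sum_ja_jY_j$ from $\R^n$ into $\HH$, and $G=Y^*Y$ is its Gram matrix. This matrix is a.s. invertible if $A$ is invertible and $\rank(C)\geqslant n$, and a.s. singular otherwise. When $A$ is invertible, put
\[
\beta=A^{-1}\ell,\qquad\tau^2=\lambda-\beta^*A\beta,\qquad
\kappa=|\beta|^2+\tau^2\tr(A^{-1}).
\]
Then $\zeta-Y\beta$ is independent of $Y$ with covariance $\tau^2C$, and
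\begin{equation}\label{kappa}
\lambda=\beta^*A\beta+\tau^2\leqslant\kappa\tr(A).
\end{equation}
The \emph{gain} of a square-integrable statistic $g$ is
\[
\G(g)=\E(\|x-\theta\|^2)-\E(\|x-g-\theta\|^2)=2\E\langle\zeta,g\rangle-\E(\|g\|^2).
\]
It is a concave function of $g$.

Let $\mathcal I_n$ be the set of the tuples $\mathbf i=(i_0,\dots,i_n)$ of distinct elements of $\{1,\dots,N\}$, and put
\[
Y_j^{\mathbf i}=\sqrt{\frac{\gamma}{4n}}\,(X^{i_j}-X^{i_0})\ ;\quad j\in\{1,\dots,n\}.
\]
Under (\ref{separable}) and (\ref{gamma}), $(\overline X,Y^{\mathbf i})$ is a separable $n$-sample with $\theta=b_0$ and
\begin{equation}\label{trA}
\tr(A)\leqslant\gamma\leqslant\lambda.
\end{equation}
If $\rank(\Gamma)\geqslant n+1$, then $\Gamma$ has an invertible principal submatrix of order $n+1$, so $A$ is invertible for at least one $\mathbf i$.

\begin{lemma}\label{l_poly}
Let $p,p_1,\dots,p_r$ be nonnegative continuous polynomials of degree at most $d$, evaluated at a Gaussian vector of a separable Hilbert space. Let $s,s_1,\dots,s_r>0$, and assume that $\E(p)>0$. With constants depending only on $d$, $r$ and the exponents,
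\[
\E(p^s)\lesssim\E(p)^s,\qquad
\PP(p\leqslant\varepsilon\E(p))\lesssim\varepsilon^{1/d}\quad(\varepsilon>0),\qquad
\E\Big(\prod_ip_i^{s_i}\Big)\asymp\prod_i\E(p_i)^{s_i}.
\]
\end{lemma}
\begin{proof}
The first bound is the equivalence of moments of Gaussian polynomials (Janson \cite{J97}, Theorem 5.10). The second one is Theorem 8 of Carbery and Wright \cite{CW01}. Their constants are dimension-free, so they extend to Hilbert spaces by truncating the Karhunen--Lo\`eve expansion. In the third statement, the upper bound follows from H\"older's inequality. For the lower bound, choose $\varepsilon$ such that, with probability at least $1/2$, $p_i\geqslant\varepsilon\E(p_i)$ for all $i$.
\end{proof}

\begin{lemma}\label{l_neg}
Let $\xi$ be a Gaussian vector with any mean and with covariance $B$, and assume that $u_k=\sum_{j\geqslant k}\mu_j(B)>0$. For $0<s<k/2$, $\E(\|\xi\|^{-2s})\lesssim u_k^{-s}$, with a constant depending only on $k$ and $s$.
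\end{lemma}
\begin{proof}
The $k$-th elementary symmetric function of the $\mu_j(B)$'s is at least $u_k^k/k!$. So, for $y>0$,
\[
\E(e^{-y\|\xi\|^2})\leqslant\prod_j(1+2y\mu_j(B))^{-1/2}\lesssim1\wedge(yu_k)^{-k/2}.
\]
It remains to integrate against $y^{s-1}dy$.
\end{proof}

The next lemma says that a density built from quadratic forms, however singular, cannot concentrate near a subspace of large codimension.

\begin{lemma}\label{l_sphere}
Let $q_0,\dots,q_r$ be positive definite quadratic forms on $\R^m$, and let $p_1,\dots,p_l$ be nonnegative ones. Let $\Phi:(0,\infty)^{r+1}\to(0,\infty)$ be nonincreasing in each variable and homogeneous of degree $-d$. Put $f=p_1\cdots p_l\,\Phi(q_0,\dots,q_r)$. If $h>0$ and $2(d+h)<k\leqslant m$, then
\[
\int_{|a|=1}f(a)\left(\frac{\mu_k(q_0)}{q_0(a)}\right)^hda\lesssim\int_{|a|=1}f(a)da,
\]
with a constant depending only on $m,r,l,d,h,k$.
\end{lemma}
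\begin{proof}
We use the classical Schwinger--Feynman representation of denominators as Laplace integrals. Choose $\varepsilon>0$ such that $d'=d+(r+1)\varepsilon$ satisfies $2(d'+h)<k$. Write $f=P\,\Psi(q_0,\dots,q_r)$, where
\[
\Psi(y)=\Phi(y)\prod_iy_i^{-\varepsilon}\quad\textrm{and}\quad P=\prod_jp_j\prod_iq_i^{\varepsilon}.
\]
By monotonicity and homogeneity, dividing one variable of $\Psi$ by $z>0$ multiplies $\Psi$ by a number lying between $z^\varepsilon$ and $z^{d+\varepsilon}$. So, the change of variables $s_i=z_i/y_i$ gives, for $j\in\{0,h\}$,
\[
y_0^{-j}\Psi(y)\asymp\int_{(0,\infty)^{r+1}}s_0^j\,e^{-\frac12\sum_is_iy_i}\,\pi(ds),
\qquad
\pi(ds)=\Psi(s_0^{-1},\dots,s_r^{-1})\prod_i\frac{ds_i}{s_i}.
\]
The function $fq_0^{-j}$ is homogeneous of degree greater than $-m$. Hence its integral on the sphere is a constant multiple of its standard Gaussian expectation. Identify quadratic forms with matrices, and put $B_s=\sum_is_iq_i$ and $\Sigma_s=(I+B_s)^{-1}$. By Lemma \ref{l_poly} for the law $\mathcal N(0,\Sigma_s)$,
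\[
\int_{|a|=1}fq_0^{-j}\,da\asymp\int s_0^j\,H(s)\pi(ds),
\]
where
\[
H(s)=\det(\Sigma_s)^{1/2}\prod_{i=1}^l\tr(p_i\Sigma_s)\prod_{i=0}^r\tr(q_i\Sigma_s)^\varepsilon.
\]
Now, write $s=us'$ with $u=\mu_k(B_s)$, so that $\mu_k(B_{s'})=1$ and $s_0\mu_k(q_0)\leqslant u$. Since $\pi$ is homogeneous of degree $d'$, it has the form $u^{d'-1}du\,\pi'(ds')$ in these coordinates. Every factor of $H(us')$ is nonincreasing in $u$. Moreover, $B_{s'}$ has $k$ eigenvalues at least equal to $1$, so $H(us')\leqslant(2/u)^{k/2}H(s')$ for $u\geqslant1$. Therefore,
\[
\int_1^\infty u^{d'+h-1}H(us')du\lesssim H(s')\leqslant d'\int_0^1u^{d'-1}H(us')du.
\]
Since $u^h\leqslant1$ on $(0,1)$, integrating against $\pi'$ concludes the proof.
\end{proof}

\section{Shrinkage estimators of $b_0$}\label{s_main}
\subsection{Four copies and a variance bound}
For $y=(y_1,y_2,y_3)\in\HH^3$, consider the polynomials
\[
\Delta(y)=\det(y^*y),\qquad U(y)=\frac14\Delta(y)^2,\qquad M(y)=\sum_{j=1}^3\nabla_j^2U(y),
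\]
where $\nabla_j$ and $\nabla_j^2$ are the gradient and the Hessian with respect to $y_j$. The operator $M(y)$ vanishes when $\Delta(y)=0$. Otherwise, let $G=y^*y$, let $P_y$ be the orthogonal projection onto the range of $y$, and let $\widehat y_j=yG^{-1}e_j$. As a function of $y_j$, $U$ is proportional to the fourth power of the distance from $y_j$ to the span of the two other vectors. Differentiating it gives
\[
\nabla_jU=\Delta^2\,\widehat y_j\quad\textrm{and}\quad
\nabla_j^2U=\Delta^2\big((G^{-1})_{j,j}(I-P_y)+3\,\widehat y_j\otimes\widehat y_j\big).
\]
Thus,
\begin{equation}\label{M}
M(y)=\Delta(y)^2\big(\tr(G^{-1})(I-P_y)+3yG^{-2}y^*\big),
\end{equation}
and
\begin{equation}\label{Mnorm}
\|M(y)\|_{\rm op}\leqslant3\Delta(y)^2\tr(G^{-1})\leqslant\Delta(y)\tr(G)^2.
\end{equation}

\begin{proposition}\label{p_core}
Let $(x,Y)$ be a separable $3$-sample such that $A$ is invertible. For $c>0$, put
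\[
F(x)=\frac{x}{c+\|x\|^2},\qquad D=c+\|\theta\|^2+\lambda t_1,\qquad v=\E(\tr G)=t_1\tr(A).
\]
Then,
\begin{align}
\E\langle\zeta,M(Y)F(x)\rangle&\gtrsim\kappa\,\frac{\E(\Delta(Y)^2)}{D},\label{core1}\\
\E(\|M(Y)F(x)\|^2)&\lesssim v^4\Big(1+\frac{\kappa v}{c}\Big)\frac{\E(\Delta(Y)^2)}{D}.\label{core2}
\end{align}
\end{proposition}
\begin{proof}
Steps 1 to 3 compute the left-hand side of (\ref{core1}) exactly. We assume there that $\lambda>0$, since otherwise both sides of (\ref{core1}) vanish. The functions $U$ and $F$ are smooth and their derivatives have polynomial growth, so one may differentiate under expectations.

\medskip\noindent{\bf Step 1.} Choose a $3\times3$ matrix $W$ such that $W^*W=A$ and $W\beta=\rho e_1$ with $\rho\geqslant0$. Put $\xi=(\xi_1,\xi_2,\xi_3)=YW^{-1}$. Enlarging the probability space if $\tau=0$, we have
\[
\zeta=\rho\xi_1+\tau\xi_4\quad\textrm{and}\quad\rho^2+\tau^2=\lambda,
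\]
where $\xi_1,\dots,\xi_4$ are independent with law $\mathcal N(0,C)$. Since $U(y)=\det(A)^2U(yW^{-1})$, the chain rule gives
\[
M(Y)=\det(A)^2\sum_{k,l=1}^3B_{k,l}\nabla_k\nabla_lU(\xi)
\quad\textrm{with}\quad B=(WW^*)^{-1}.
\]
Note that $\tr(B)=\tr(A^{-1})$ and $\rho^2B_{1,1}=|\beta|^2$. For $k\neq l$, $\nabla_k\nabla_lU(\xi)$ is odd in $\xi_2$ or in $\xi_3$, and $\zeta$ involves neither of them. So,
\begin{equation}\label{sumT}
\E\langle\zeta,M(Y)F(x)\rangle=\det(A)^2\big(B_{1,1}T_1(\rho,\tau)+(B_{2,2}+B_{3,3})T_2(\rho,\tau)\big),
\end{equation}
where
\[
T_k(\rho,\tau)=\E\langle\rho\xi_1+\tau\xi_4,\nabla_k^2U(\xi)F(\theta+\rho\xi_1+\tau\xi_4)\rangle.
\]

\medskip\noindent{\bf Step 2.} Let $F'$ be the differential of $F$, and define
\[
J(\rho,\tau)=\int_0^1s^2\,\E\big[\Delta(\xi)^2\tr\big(P_\xi F'(\theta+s\rho\xi_1+\tau\xi_4)\big)\big]ds.
\]
Let us show that
\begin{equation}\label{flux}
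\E\langle\nabla_1U(\xi),F(\theta+\rho\xi_1+\tau\xi_4)\rangle=\rho J(\rho,\tau).
\end{equation}
Let $O$ be a Haar-distributed orthogonal matrix of order $3$, independent of the rest, and put $\omega=Oe_1$. Replacing $\xi$ by $\xi O$ changes neither the law of $\xi$, nor $\Delta(\xi)$, nor $P_\xi$. On $\{\Delta(\xi)>0\}$, consider the vector field on $\R^3$ defined by
\[
\Psi(a)=(\xi^*\xi)^{-1}\xi^*F(\theta+\rho\xi a+\tau\xi_4).
\]
Its divergence is $\rho\tr(P_\xi F'(\theta+\rho\xi a+\tau\xi_4))$, and the left-hand side of (\ref{flux}) equals $\E[\Delta(\xi)^2\langle\omega,\Psi(\omega)\rangle]$. By the divergence theorem on the unit ball,
\[
\E_\omega\langle\omega,\Psi(\omega)\rangle=\int_0^1s^2\,\E_\omega[{\rm div}\,\Psi(s\omega)]ds.
\]
Replacing $\xi O$ by $\xi$ again gives (\ref{flux}).

\medskip\noindent{\bf Step 3.} The law of $(\xi_1,\dots,\xi_4)$ is invariant under rotations of any pair $(\xi_k,\xi_l)$. Differentiating at angle zero,
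\begin{equation}\label{rot}
\E\langle\nabla_k\phi,\xi_l\rangle=\E\langle\nabla_l\phi,\xi_k\rangle
\quad\textrm{for}\quad
\phi=\langle\nabla_2U(\xi),F(\theta+\rho\xi_1+\tau\xi_4)\rangle.
\end{equation}
Moreover, $\langle\nabla_2U(y),y_1\rangle=\langle\nabla_1U(y),y_2\rangle=0$ for every $y$. Differentiate these two identities with respect to $y_2$. The first one gives $\nabla_2^2U(y)y_1=0$. The second one shows that the derivative of $\nabla_2U$ with respect to $y_1$, in the direction $y_2$, is $-\nabla_1U$. So, with $K=\E\langle\nabla_2U(\xi),F'(x)\xi_2\rangle$, Equality (\ref{rot}) for $(k,l)=(2,4)$ and $(2,1)$ reads
\[
\E\langle\xi_4,\nabla_2^2U(\xi)F(x)\rangle=\tau K
\quad\textrm{and}\quad
0=-\E\langle\nabla_1U(\xi),F(x)\rangle+\rho K.
\]
By (\ref{flux}), $K=J(\rho,\tau)$ for $\rho>0$, and then for $\rho=0$ by continuity. Hence
\[
T_2(\rho,\tau)=\tau^2J(\rho,\tau).
\]
Next, write $\xi_1=(\rho\xi'+\tau\xi'')/\sqrt\lambda$, where $\xi'=\zeta/\sqrt\lambda$ and $\xi''=(\tau\xi_1-\rho\xi_4)/\sqrt\lambda$ are independent. The operator $\nabla_1^2U(\xi)$ is a homogeneous quadratic function of $\xi_1$, and its cross term is odd in $\xi''$. Thus,
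\[
T_1(\rho,\tau)=\frac{\rho^2}{\lambda}T_1(\sqrt\lambda,0)+\frac{\tau^2}{\lambda}T_1(0,\sqrt\lambda).
\]
Euler's identity $\nabla_1^2U(\xi)\xi_1=3\nabla_1U(\xi)$ and (\ref{flux}) give $T_1(\sqrt\lambda,0)=3\lambda J(\sqrt\lambda,0)$. By symmetry, $T_1(0,\sqrt\lambda)=T_2(0,\sqrt\lambda)=\lambda J(0,\sqrt\lambda)$. Therefore, (\ref{sumT}) becomes
\begin{multline}\label{exact}
\E\langle\zeta,M(Y)F(x)\rangle=\det(A)^2\big(3|\beta|^2J(\sqrt\lambda,0)\\
+\tau^2B_{1,1}J(0,\sqrt\lambda)+\tau^2(B_{2,2}+B_{3,3})J(\rho,\tau)\big).
\end{multline}

\medskip\noindent{\bf Step 4 (conclusion).} For an orthogonal projection $P$ of rank $3$ and $z\in\HH$,
\[
\tr(PF'(z))=\frac3{c+\|z\|^2}-\frac{2\|Pz\|^2}{(c+\|z\|^2)^2}\geqslant\frac1{c+\|z\|^2}.
\]
In each $J$ appearing in (\ref{exact}), the argument $z$ of $F'$ satisfies $\E(c+\|z\|^2)\leqslant D$. If $\E(\Delta(\xi)^2)>0$, the Cauchy--Schwarz inequality and Lemma \ref{l_poly} give
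\[
\E\left[\frac{\Delta(\xi)^2}{c+\|z\|^2}\right]\geqslant
\frac{\E(\Delta(\xi)^2)^2}{\E[\Delta(\xi)^2(c+\|z\|^2)]}\gtrsim\frac{\E(\Delta(\xi)^2)}{D}.
\]
Since $\Delta(Y)=\det(A)\Delta(\xi)$, Inequality (\ref{core1}) follows. Finally, $\|\theta\|^2\leqslant2\|x\|^2+2\|\zeta\|^2$ leads to
\[
\|F(x)\|^2\leqslant\frac1{c+\|x\|^2}\leqslant\frac2D\left(1+\frac{\|\zeta\|^2+\lambda t_1}{c}\right).
\]
By (\ref{kappa}), $\E(\|\zeta\|^2)=\lambda t_1\leqslant\kappa v$. So, (\ref{core2}) follows from (\ref{Mnorm}) and Lemma \ref{l_poly}.
\end{proof}

\begin{theorem}\label{th_four}
There is a universal constant $\varepsilon_1>0$ with the following property. Assume that $N\geqslant4$, that (\ref{separable}) and (\ref{gamma}) hold, and that $\tr(C)\leqslant\sigma^2$ for a known $\sigma>0$. Then the estimator
\[
\widetilde b_\sigma=\overline X-\frac{\varepsilon_1}{(\gamma\sigma^2)^4}\,
\avg_{\mathbf i\in\mathcal I_3}\frac{M(Y^{\mathbf i})\overline X}{\gamma\sigma^2+\|\overline X\|^2}
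\]
satisfies $\E(\|\widetilde b_\sigma-b_0\|^2)\leqslant\mathfrak R$ for every $b_0\in\HH$. The inequality is strict if $\rank(\Gamma)\geqslant4$ and $\rank(C)\geqslant3$.
\end{theorem}
\begin{proof}
By concavity of the gain, it is enough to consider one tuple $\mathbf i$. If $A$ is singular, then $M(Y^{\mathbf i})=0$ a.s. Otherwise, apply Proposition \ref{p_core} with $c=\gamma\sigma^2$. By (\ref{kappa}) and (\ref{trA}), $\kappa\geqslant1$ and $v\leqslant c$. So, there are universal constants $\mathfrak c_1,\mathfrak c_2>0$ such that
\[
\G\big(\varepsilon_1c^{-4}M(Y^{\mathbf i})F(\overline X)\big)\geqslant
(2\mathfrak c_1\varepsilon_1-\mathfrak c_2\varepsilon_1^2)\,\frac{\kappa\,\E(\Delta(Y^{\mathbf i})^2)}{c^4D}.
\]
Take $\varepsilon_1=\mathfrak c_1/\mathfrak c_2$. The right-hand side is nonnegative, and under the rank conditions it is positive for at least one $\mathbf i$.
\end{proof}

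\subsection{Domination without any information on $C$}
The variance bound in Theorem \ref{th_four} cannot simply be replaced by an estimate, because a weight correlated with $(x,Y)$ would destroy (\ref{exact}). We estimate the scale from $27$ residuals, and project the other data on the orthogonal complement of these residuals. This projection removes their influence exactly, whatever $\Gamma$ is. Since any fixed choice of residuals is poor for some $\Gamma$, we then average over all orientations.

Let $(x,Y)$ be a separable $30$-sample. Let $\alpha=(\alpha_1,\alpha_2,\alpha_3)$ be an orthonormal frame of $\R^{30}$, seen as a $30\times3$ matrix, and let $d\alpha$ be the uniform probability measure on such frames. Consider
\begin{itemize}
\item the subspace $V=\ker(\alpha^*)$, of dimension $27$, and $s_\alpha=\tr(G_V)$;
\item the orthogonal projection $Q_\alpha$ from $\HH$ onto $(YV)^\perp$;
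\item the triple $Y^\alpha=Q_\alpha Y\alpha\in\HH^3$ and its Gram matrix $G^\alpha$.
\end{itemize}
If $G$ is singular, put $g(x,Y)=0$. Otherwise, put
\begin{equation}\label{g}
g(x,Y)=\int g_\alpha\,d\alpha
\quad\textrm{with}\quad
g_\alpha=\frac{M(Y^\alpha)Q_\alpha x}{s_\alpha^4\,(s_\alpha+\|Q_\alpha x\|^2)}.
\end{equation}

\begin{proposition}\label{p_free}
There is a universal constant $\varepsilon_2>0$ such that, for every separable $30$-sample with $A$ invertible, $\tr(A)\leqslant\lambda$ and $\rank(C)\geqslant30$,
\[
\G(\varepsilon_2g)\gtrsim
\left(\frac{\mu_{30}(A)\,t_{30}}{\tr(A)\,t_1}\right)^6
\frac{\lambda\tr(A)\,t_1^2}{\|\theta\|^2+\lambda t_1}>0.
\]
\end{proposition}
\begin{proof}
Replacing $(\Lambda,C)$ by $(\Lambda/\lambda,\lambda C)$, assume that $\lambda=1$. Then $A\preceq I$.

\medskip\noindent{\bf Step 1 (conditioning).} Fix $\alpha$, and let $\mathcal F_\alpha$ be the $\sigma$-algebra generated by $\{Ya:a\in V\}$. Because the covariance is a tensor product, the regression of $Y\alpha_j$ on $\mathcal F_\alpha$ has scalar coefficients. It thus belongs to $YV$, and $Q_\alpha$ cancels it. So,
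\[
Y^\alpha=Q_\alpha Y'\quad\textrm{and}\quad
Q_\alpha\zeta=Y^\alpha\alpha^*\beta+Q_\alpha(\zeta-Y\beta),
\]
where the regression residual $Y'$ has covariance $A^\alpha\otimes C$ with $A^\alpha=(\alpha^*A^{-1}\alpha)^{-1}$. Moreover, $Y'$, $\zeta-Y\beta$ and $\mathcal F_\alpha$ are independent. Hence, given $\mathcal F_\alpha$, $(Q_\alpha x,Y^\alpha)$ is a separable $3$-sample with mean $Q_\alpha\theta$, operator $Q_\alpha CQ_\alpha$ and parameters
\[
\lambda_\alpha=\tau^2+\beta^*\alpha A^\alpha\alpha^*\beta\leqslant1,\qquad
\kappa_\alpha=|\alpha^*\beta|^2+\tau^2\tr(\alpha^*A^{-1}\alpha).
\]
Put
\[
D_\alpha=s_\alpha+\|Q_\alpha\theta\|^2+\lambda_\alpha\tr(CQ_\alpha),\qquad
v_\alpha=\E(\tr G^\alpha|\mathcal F_\alpha),\qquad
r_\alpha=\frac{\tr G^\alpha}{s_\alpha}.
\]
For a nonnegative function $h$ of $(\alpha,Y)$, define
\[
\nu(h)=\E\int h\,\frac{\det(G^\alpha)^2}{s_\alpha^4D_\alpha}\,d\alpha.
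\]
The variables $s_\alpha$ and $D_\alpha$ are $\mathcal F_\alpha$-measurable and, by Lemma \ref{l_poly},
\begin{equation}\label{swap}
(v_\alpha/s_\alpha)^j\,\E(\det(G^\alpha)^2|\mathcal F_\alpha)\asymp
\E(r_\alpha^j\det(G^\alpha)^2|\mathcal F_\alpha)\ ;\quad j\in\{1,\dots,5\}.
\end{equation}
By (\ref{M}), $g_\alpha$ belongs to the range of $Q_\alpha$, so $\langle\zeta,g_\alpha\rangle=\langle Q_\alpha\zeta,g_\alpha\rangle$. Proposition \ref{p_core}, applied conditionally with $c=s_\alpha$, gives
\begin{equation}\label{cond}
\E\int\E(\langle\zeta,g_\alpha\rangle|\mathcal F_\alpha)d\alpha\gtrsim\nu(\kappa_\alpha)
\quad\textrm{and}\quad
\E\int\|g_\alpha\|^2d\alpha\lesssim\nu(r_\alpha^4)+\nu(\kappa_\alpha r_\alpha^5).
\end{equation}

\medskip\noindent{\bf Step 2 (the scale is not underestimated).} Let us prove that
\begin{equation}\label{ratio}
\nu(r_\alpha^5)\lesssim\nu(1),\qquad
\nu(\kappa_\alpha r_\alpha^5)\lesssim\nu(\kappa_\alpha),\qquad
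\nu(1)<\infty.
\end{equation}
The density of $\nu$ and $\kappa_\alpha$ depend on $\alpha$ only through $V$. By symmetry between $\alpha_1,\alpha_2,\alpha_3$, one may thus replace $r_\alpha$ by $G^\alpha_{1,1}/s_\alpha$.

Fix $Y$, $\alpha_2$ and $\alpha_3$. Then $a=\alpha_1$ is uniform on the unit sphere of $E=\{\alpha_2,\alpha_3\}^\perp$, which has dimension $28$. The space $YV$ is the hyperplane of $YE$ with normal vector $z_a=Y(G_E)^{-1}a$. Put $q_0(a)=\|z_a\|^2=\langle a,(G_E)^{-1}a\rangle$, and let $Q$ be the orthogonal projection onto $(YE)^\perp$. Since $\langle z_a,Ya\rangle=1$,
\[
Q_\alpha=Q+\frac{z_a\otimes z_a}{q_0(a)},\qquad
G^\alpha_{1,1}=\frac1{q_0(a)},\qquad
\det(G^\alpha)=\frac{\det(G)}{\det(G_E)\,q_0(a)}.
\]
Therefore,
\[
s_\alpha=q_1(a),\qquad
\|Q_\alpha\theta\|^2=\frac{q_2(a)}{q_0(a)},\qquad
\tr(CQ_\alpha)=\frac{q_3(a)}{q_0(a)},
\]
where $q_1(a)=\tr(G_E)|a|^2-\langle a,G_Ea\rangle$ is positive definite, and $q_2,q_3$ are nonnegative quadratic forms.

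Now, realize $\Lambda$ as the Gram matrix of Euclidean vectors $w_0,\dots,w_{30}$. Then $\lambda_\alpha$ is the squared distance from $w_0$ to $\{\sum_{j\geqslant1}y_jw_j:y\in V\}$. So, the computation made for $\|Q_\alpha\theta\|^2$ also gives $\lambda_\alpha=q_4(a)/q_5(a)$, where $q_4$ is a nonnegative quadratic form and $q_5(a)=\langle a,(A_E)^{-1}a\rangle$. Finally, on the unit sphere, $\kappa_\alpha$ is a nonnegative quadratic form in $a$.

With $q_6(a)=|a|^2$, the density of $\nu$ is equal, up to a factor which does not depend on $a$, to
\[
q_5\,\Phi(q_0,\dots,q_6),\qquad
\Phi(y)=\frac1{y_0\,y_1^4\,(y_0y_1y_5+y_2y_5y_6+y_3y_4y_6)}.
\]
The function $\Phi$ is nonincreasing in each variable and homogeneous of degree $-8$. Moreover, $s_\alpha\geqslant\mu_2(G_E)=1/\mu_{27}(q_0)$, and then
\begin{equation}\label{interlace}
\frac{G^\alpha_{1,1}}{s_\alpha}\leqslant\frac{\mu_{27}(q_0)}{q_0(a)}.
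\end{equation}
Since $2(8+5)<27$, Lemma \ref{l_sphere} applies with $h=5$, $k=27$, and with the numerator $q_5$ or $\kappa_\alpha q_5$. If $q_2$, $q_3$ or $q_4$ is singular, add $\varepsilon|a|^2$ to it and let $\varepsilon\downarrow0$ by monotone convergence. Integrating over $(Y,\alpha_2,\alpha_3)$ gives the first two inequalities in (\ref{ratio}).

For the last one, the density of $\nu$ is at most $s_\alpha r_\alpha^6\leqslant\tr(G)r_\alpha^6$. The right-hand side of (\ref{interlace}) is at most $|a'|^{-2}$, where $a'$ is the projection of $a$ on a fixed subspace of dimension $27$. Since $|a'|^{-12}$ is integrable on the sphere, $\nu(1)\lesssim\E(\tr G)<\infty$.

\medskip\noindent{\bf Step 3 (the projection does not remove the error).} Let us prove that
\begin{equation}\label{anti}
\nu(1)\lesssim\nu(\kappa_\alpha).
\end{equation}
If $\tau^2\geqslant1/2$, then $\kappa_\alpha\geqslant3/2$ and (\ref{anti}) holds. So, assume that $\beta^*A\beta=1-\tau^2>1/2$, and consider
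\[
\psi(V)=\E\left[\frac{\det(G^\alpha)^2}{s_\alpha^4(s_\alpha+\|Q_\alpha\theta\|^2)}\right].
\]
Let $(y_j)_{j\leqslant27}$ be an orthonormal eigenbasis of $A_V$, with eigenvalues $\mu_j=\mu_j(A_V)$. The vectors $\xi_j=Yy_j/\sqrt{\mu_j}$ are independent with law $\mathcal N(0,C)$. They determine $Q_\alpha$, and $s_\alpha=\sum_j\mu_j\|\xi_j\|^2$. Moreover, $\E(\det(G^\alpha)^2|\mathcal F_\alpha)$ is the product of a function of $Q_\alpha$ by
\[
\det(A^\alpha)^2=\det(A)^2\prod_j\mu_j^{-2}.
\]
So, $\psi(V)$ depends on $V$ only through the $\mu_j$'s, and
\begin{equation}\label{psi}
\psi(V)\lesssim\psi(V')\quad\textrm{whenever}\quad
\mu_j(A_{V'})\leqslant3\mu_j(A_V)\ \textrm{for all $j$}.
\end{equation}
Let $\Omega$ (resp. $\Omega'$) be the set of the $30\times3$ matrices with singular values in $[1,2]$ (resp. $[1/2,3]$). Under the normalized Lebesgue measure on either set, $V(L)=\ker(L^*)$ is uniformly distributed. Put $w=A\beta$ and $|y|_A=\langle y,Ay\rangle^{1/2}$, so that
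\[
|\langle w,y\rangle|\leqslant|y|_A\leqslant|y|\quad\textrm{and}\quad\langle w,\beta\rangle>1/2.
\]
For $L\in\Omega$, both matrices $L_\pm=L\pm\frac14we_1^*$ belong to $\Omega'$. They have two further properties.
\begin{itemize}
\item Since $|L_+^*\beta-L_-^*\beta|>1/4$, one of them satisfies $|L_\pm^*\beta|\geqslant1/8$. For this sign, the projection of $\beta$ on $V(L_\pm)^\perp$ has norm at least $1/24$. So, $V(L_\pm)$ belongs to $\mathcal K=\{V:\kappa_\alpha\geqslant24^{-2}\}$.
\item Let $y\in V(L_\pm)$, and let $\Pi y$ be its orthogonal projection on $V(L)$. Then
\[
|y-\Pi y|_A\leqslant|y-\Pi y|\leqslant|L^*y|=\tfrac14|\langle w,y\rangle|\leqslant\tfrac14|y|_A\leqslant\tfrac14|y|.
\]
Hence $\Pi$ is a bijection from $V(L_\pm)$ onto $V(L)$ which changes $|y|_A^2/|y|^2$ by a factor in $[1/3,3]$. By the Courant--Fischer theorem and (\ref{psi}), $\psi(V(L))\lesssim\psi(V(L_\pm))$.
\end{itemize}
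Thus, $\psi(V(L))\lesssim\sum_\pm(\psi\mathbf 1_{\mathcal K})(V(L_\pm))$. Integrating over $\Omega$, and using the translation invariance of the Lebesgue measure,
\[
\nu(1)\leqslant\int\psi(V)d\alpha\lesssim\int\psi(V)\mathbf 1_{\mathcal K}(V)d\alpha.
\]
By (\ref{kappa}) for the conditional sample, $\lambda_\alpha\tr(CQ_\alpha)\leqslant\kappa_\alpha v_\alpha$. So, on $\mathcal K$,
\[
\frac1{s_\alpha+\|Q_\alpha\theta\|^2}\leqslant\frac{1+\kappa_\alpha v_\alpha/s_\alpha}{D_\alpha}
\lesssim\frac{\kappa_\alpha(1+v_\alpha/s_\alpha)}{D_\alpha}.
\]
By (\ref{swap}), $\nu(1)\lesssim\nu(\kappa_\alpha(1+r_\alpha))$. Since $r_\alpha\leqslant1+r_\alpha^5$, (\ref{anti}) follows from (\ref{ratio}).

\medskip\noindent{\bf Step 4 (conclusion).} Since $\kappa_\alpha\leqslant\kappa$, $\nu(\kappa_\alpha)$ is finite. By (\ref{cond}), (\ref{ratio}) and (\ref{anti}),
\[
\E(\|g\|^2)\leqslant\E\int\|g_\alpha\|^2d\alpha\lesssim\nu(\kappa_\alpha)<\infty.
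\]
Fubini's theorem then applies in the first inequality of (\ref{cond}), and $\E\langle\zeta,g\rangle\gtrsim\nu(\kappa_\alpha)$. So, $\G(\varepsilon_2g)\gtrsim\nu(\kappa_\alpha)$ for a universal $\varepsilon_2>0$.

It remains to bound $\nu(\kappa_\alpha)$ from below. We have $G^\alpha=(\alpha^*G^{-1}\alpha)^{-1}\succeq\mu_{30}(G)I$ and $\int\kappa_\alpha d\alpha=\kappa/10$. By (\ref{kappa}),
\[
\nu(\kappa_\alpha)\geqslant\frac{1}{10\tr(A)}\,
\E\left[\frac{\mu_{30}(G)^6}{\tr(G)^4(\tr(G)+\|\theta\|^2+t_1)}\right].
\]
Write $Y=\xi A^{1/2}$, where $\xi_1,\dots,\xi_{30}$ are independent with law $\mathcal N(0,C)$. Let $d_j$ be the distance from $\xi_j$ to the span of the other ones. Then
\[
\mu_{30}(G)\geqslant\frac{\mu_{30}(A)}{\tr((\xi^*\xi)^{-1})}=\frac{\mu_{30}(A)}{\sum_jd_j^{-2}}.
\]
Given the other vectors, $d_j^2$ is a quadratic form in $\xi_j$ with mean at least $t_{30}$. By Lemma \ref{l_poly}, $\mu_{30}(G)\gtrsim\mu_{30}(A)t_{30}$ with probability at least $3/4$. By Markov's inequality, $\tr(G)\leqslant4t_1\tr(A)\leqslant4t_1$ with probability at least $3/4$. Restricting the expectation to these two events concludes the proof.
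\end{proof}

\begin{theorem}\label{th_main}
Assume that $N\geqslant31$, and consider the estimator
\[
\widetilde b=\overline X-\varepsilon_2\avg_{\mathbf i\in\mathcal I_{30}}g(\overline X,Y^{\mathbf i}),
\]
where $g$ is defined by (\ref{g}). It depends only on the data and on $\gamma$. Under (\ref{separable}), for every $b_0\in\HH$, every covariance operator $C$ and every correlation matrix $\Gamma$ satisfying (\ref{gamma}),
\[
\E(\|\widetilde b-b_0\|^2)\leqslant\E(\|\overline X-b_0\|^2).
\]
The inequality is strict if $\rank(\Gamma)\geqslant31$ and $\rank(C)\geqslant30$.
\end{theorem}
\begin{proof}
Fix $\mathbf i\in\mathcal I_{30}$. If $A$ is singular or $\rank(C)<30$, then $g(\overline X,Y^{\mathbf i})=0$ a.s. Otherwise, $\varepsilon_2g(\overline X,Y^{\mathbf i})$ has a positive gain by (\ref{trA}) and Proposition \ref{p_free}. Under the rank conditions, this second case occurs for at least one $\mathbf i$. The concavity of the gain concludes the proof.
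\end{proof}

\subsection{Reaching the James--Stein gain}
The gain of $\widetilde b$ is small, but it is enough to cover the possible losses of a pretested James--Stein estimator.

For a set $S$ of $100$ indices, consider $99$ orthonormal contrasts of $(X^i)_{i\in S}$. These are linear combinations whose coefficient vectors are orthonormal and orthogonal to $\mathbf 1$. Let $G^S$ be their Gram matrix, whose eigenvalues do not depend on the choice of the contrasts. For $\delta\in(0,1)$, put
\[
\widehat v_S=\frac{\tr(G^S)}{99},\qquad
\chi_S=\mathbf 1_{\mu_1(G^S)<(1+\delta)\mu_{99}(G^S)},
\]
and
\[
\widehat b_{\rm JS}=\left(1-\frac{\gamma}{\|\overline X\|^2}\avg_S\chi_S\widehat v_S\right)\overline X,
\]
with $\widehat b_{\rm JS}=0$ when $\overline X=0$.

\begin{theorem}\label{th_oracle}
For every $\eta\in(0,1/2)$, there exist $\delta\in(0,1)$ and $r_0>0$, depending only on $\eta$, with the following properties. Assume that $N\geqslant100$, that (\ref{separable}) and (\ref{gamma}) hold, and put $\widetilde b^{\eta}=\eta\widetilde b+(1-\eta)\widehat b_{\rm JS}$.
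\begin{enumerate}
\item Both conclusions of Theorem \ref{th_main} hold for $\widetilde b^{\eta}$.
\item If
\[
\mathfrak r(C)\geqslant r_0\quad\textrm{and}\quad
\frac1{N(N-1)}\sum_{i\neq k}|\Gamma^{i,k}|\leqslant\frac1{r_0},
\]
then, for every $b_0\in\HH$,
\[
\E(\|\widetilde b^{\eta}-b_0\|^2)\leqslant\mathfrak R-
(1-2\eta)\left(1-\Big(1-\frac\gamma\lambda\Big)^2\right)\frac{\mathfrak R^2}{\|b_0\|^2+\mathfrak R}.
\]
\end{enumerate}
In particular, if $\gamma=1/N$, $\Gamma=I$ and $\mathfrak r(C)\geqslant r_0$, then
\[
\E(\|\widetilde b^{\eta}-b_0\|^2)\leqslant\min_{s\in\R}\E(\|s\overline X-b_0\|^2)+2\eta\mathfrak R.
\]
\end{theorem}
\begin{proof}
Let $\G_S$ be the gain of $\gamma\chi_S\widehat v_S\overline X/\|\overline X\|^2$. Let $\mathcal B_S\geqslant0$ be the average of the gains of $\varepsilon_2g(\overline X,Y^{\mathbf i})$ over the tuples $\mathbf i\in\mathcal I_{30}$ contained in $S$. By concavity,
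\begin{equation}\label{mix}
\G(\overline X-\widetilde b^{\eta})\geqslant\avg_S\big(\eta\mathcal B_S+(1-\eta)\G_S\big).
\end{equation}
Fix $S$. The contrasts have covariance $A^S\otimes C$. Denote the eigenvalues of $A^S$ by $a_1\geqslant\dots\geqslant a_{99}$, and their mean by $\overline a\leqslant100/99$. If $a_{99}t_{99}=0$, then $\chi_S=0$ a.s. and $\G_S=0$. Otherwise, put
\[
p_S=\E(\chi_S),\qquad D=\|b_0\|^2+\lambda t_1,\qquad
\Theta=\frac{\gamma\lambda\overline a\,t_1^2}{D},\qquad
\omega=\frac{a_{50}t_{50}}{a_1t_1}.
\]

\medskip\noindent{\bf Step 1.} Fix $i_0\in S$. The differences $X^i-X^{i_0}$, $i\in S\setminus\{i_0\}$, are obtained from the contrasts by a matrix with singular values in $[1,10]$. So, their covariance is $A'\otimes C$ with $\mu_1(A')\leqslant100a_1$ and $\mu_{30}(A')\geqslant a_{30}$. Let $O$ be the $99\times30$ matrix of the leading orthonormal eigenvectors of $A'$, so that $A'\succeq a_{30}OO^*$. By the Cauchy--Binet formula, some square submatrix of $O$ of order $30$ has squared determinant at least $\binom{99}{30}^{-1}$. Its singular values are at most $1$, so they are all bounded from below. Hence the corresponding principal submatrix of $A'$ has smallest eigenvalue $\gtrsim a_{30}$. Proposition \ref{p_free}, applied to this tuple, gives
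\begin{equation}\label{base}
\mathcal B_S\gtrsim\omega^6\Theta.
\end{equation}

\medskip\noindent{\bf Step 2.} In eigenbases of $A^S$ and $C$, the contrasts form an array with independent entries $\sqrt{a_i\mu_j(C)}\,\xi_{i,j}$, where the $\xi_{i,j}$'s are standard normal. Setting its first $49$ rows and columns to zero is a perturbation of rank at most $98$. So,
\[
\mu_{99}(G^S)\leqslant H:=\sum_{i,j\geqslant50}a_i\mu_j(C)\xi_{i,j}^2,
\qquad\E(H)\leqslant50a_{50}t_{50}.
\]
After removing any $49$ of the numbers $a_i\mu_j(C)$, the sum of the other ones is at least
\[
\max\{a_1t_{50},a_{50}t_1\}\geqslant\frac{a_{50}t_{50}}{\sqrt\omega}.
\]
Moreover, $\tr(G^S)\leqslant198H$ when $\chi_S=1$. By H\"older's inequality, Lemma \ref{l_poly}, and Lemma \ref{l_neg} with $k=50$ and $s=49/2$,
\begin{equation}\label{pS}
p_S\lesssim\E[H^{24}\tr(G^S)^{-24}]\lesssim\omega^{12}.
\end{equation}

\medskip\noindent{\bf Step 3.} Put $\zeta=\overline X-b_0$ and $x_\pm=b_0\pm\zeta$. Changing the sign of all the $Z^i$'s preserves their law, as well as $\chi_S$ and $\widehat v_S$. Averaging over this sign, $\G_S=\E(\chi_S\Xi)$, where
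\[
\Xi=2\gamma\widehat v_S\,
\frac{\|\zeta\|^2(\|b_0\|^2+\|\zeta\|^2)-2\langle b_0,\zeta\rangle^2}{\|x_+\|^2\|x_-\|^2}
-\frac{\gamma^2\widehat v_S^2}{\|x_+\|^2}.
\]
The first fraction is bounded in absolute value by $\frac12\|\zeta\|^2(\|x_+\|^{-2}+\|x_-\|^{-2})$. Furthermore,
\[
\frac{D}{\|x_\pm\|^2}\leqslant2+\frac{2\|\zeta\|^2+\lambda t_1}{\|x_\pm\|^2}.
\]
By Lemma \ref{l_neg} with $k=50$ and $s=16$, the right-hand side has $\mathbb L^8$-norm $\lesssim t_1/t_{50}$. Since $\E(\widehat v_S)=\overline at_1$ and $\gamma\overline a\lesssim\lambda$,
\begin{equation}\label{L4}
\E(\Xi^4)^{1/4}\lesssim\Theta\,\frac{t_1}{t_{50}}\leqslant\frac\Theta\omega.
\end{equation}
By H\"older's inequality, (\ref{pS}) and (\ref{base}),
\begin{equation}\label{small}
|\G_S|\lesssim p_S^{3/4}\,\frac\Theta\omega\lesssim p_S^{1/6}\omega^6\Theta\lesssim p_S^{1/6}\mathcal B_S.
\end{equation}

\medskip\noindent{\bf Step 4.} The variables $\widehat v_S/(\overline at_1)$ and $\|\zeta\|^2/(\lambda t_1)$ have mean $1$ and variance at most $2/\mathfrak r(C)$. Also, $\E(\langle b_0,\zeta\rangle^2)\leqslant\lambda t_1D/\mathfrak r(C)$. So, when $\mathfrak r(C)\to\infty$,
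\[
\frac{\|x_\pm\|^2}{D}\longrightarrow1\quad\textrm{and}\quad
\frac\Xi\Theta-\Big(2-\frac{\gamma\overline a}{\lambda}\Big)\longrightarrow0
\]
in probability, uniformly in all the other parameters. Since $t_{50}/t_1\geqslant1-49/\mathfrak r(C)$, (\ref{L4}) provides uniform integrability. Thus, uniformly in these parameters and in $\delta$,
\begin{equation}\label{large}
\G_S=\Theta\left[\Big(2-\frac{\gamma\overline a}{\lambda}\Big)p_S+{\rm o}(1)\right],
\quad\textrm{where}\quad2-\frac{\gamma\overline a}{\lambda}\geqslant\frac{98}{99}.
\end{equation}

\medskip\noindent{\bf Step 5 (conclusion).} By (\ref{small}), there is $p_0=p_0(\eta)>0$ such that $|\G_S|\leqslant\eta\mathcal B_S/2$ when $p_S\leqslant p_0$. By (\ref{large}), there is $r_1=r_1(\eta)$ such that $\G_S\geqslant0$ when $p_S>p_0$ and $\mathfrak r(C)\geqslant r_1$.

Assume now that $\mathfrak r(C)<r_1$. When $\chi_S=1$, $(G^S_{1,2})^2\leqslant\delta^2G^S_{1,1}G^S_{2,2}$ in every orthonormal basis. In an eigenbasis of $A^S$, this reads
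\[
\langle\xi_1,\xi_2\rangle^2\leqslant\delta^2\|\xi_1\|^2\|\xi_2\|^2,
\]
where $\xi_1$ and $\xi_2$ are independent with law $\mathcal N(0,C)$. We have $\E(\langle\xi_1,\xi_2\rangle^2)=\tr(C^2)\geqslant t_1^2/r_1^2$. So, by Markov's inequality and Lemma \ref{l_poly},
\[
p_S\leqslant\PP(\|\xi_1\|^2\|\xi_2\|^2>t_1^2/\delta)+\PP(\langle\xi_1,\xi_2\rangle^2\leqslant\delta t_1^2)
\lesssim\delta+(\delta r_1^2)^{1/4}.
\]
Fix $\delta=\delta(\eta)$ so small that this bound implies $p_S\leqslant p_0$. Then $\G_S\geqslant-\eta\mathcal B_S/2$ in all cases, and (1) follows from (\ref{mix}).

For (2), let $S$ be uniformly distributed. The matrix $A^S$ is a compression of $(\Gamma^{i,k})_{i,k\in S}$, so $\avg_S\|A^S-I\|_{\rm op}\leqslant9900/r_0$. Given $S$, the entries of $G^S/t_1-A^S$ are centered with variance $\lesssim1/r_0$. Since $\delta$ is fixed, $\overline a\to1$ and $p_S\to1$ in probability when $r_0\to\infty$, uniformly in the parameters. By (\ref{large}), for $r_0$ large enough,
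\[
\avg_S\G_S\geqslant(1-\eta)\,\frac{\gamma(2\lambda-\gamma)t_1^2}{D}.
\]
Together with (\ref{mix}), this proves (2). The last statement follows from
\[
\min_{s\in\R}\E(\|s\overline X-b_0\|^2)=\mathfrak R-\frac{\mathfrak R^2}{\|b_0\|^2+\mathfrak R}.
\qedhere
\]
\end{proof}

\section{On the necessity of the assumptions}\label{s_sharp}
The next proposition shows that Theorem \ref{th_four} needs four copies, and that all our theorems need both (\ref{gamma}) and (\ref{separable}). In its third case, the copies are Gaussian, exchangeable, and nonnegatively correlated in every direction of $\HH$. Only the product form of the covariance is lost.

\begin{proposition}\label{p_sharp}
Let $N\geqslant2$ and $\sigma>0$. Let $\widehat b$ be an estimator whose risk does not exceed that of $\overline X$, for every $b_0\in\HH$ and every noise with $\E(\|Z^1\|^2)\leqslant\sigma^2$ in a class $\mathcal Z$. Assume one of the following.
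\begin{enumerate}
\item $N\leqslant3$, and $\mathcal Z$ is defined by (\ref{separable}) and (\ref{gamma}).
\item $\mathcal Z$ is defined by (\ref{separable}) alone.
\item $\mathcal Z$ consists of the noises $Z^i=\xi_0+\xi_i$, where $\xi_0,\dots,\xi_N$ are independent centered Gaussian vectors, $\xi_1,\dots,\xi_N$ have the same law, and the covariance of $\xi_0$ has rank at most one.
\end{enumerate}
Then, under (\ref{separable}), $\widehat b=\overline X$ a.s. whenever $C$ has finite rank and $\Gamma$ is invertible.
\end{proposition}
\begin{proof}
For such $C$ and $\Gamma$, the law of the data is equivalent to the Lebesgue measure on $L^N$, where $L=b_0+C(\HH)$. So, it suffices to show that $\widehat b=\overline X$ a.e. on $L^N$ for every affine subspace $L$ of finite dimension $p$. For $p=0$, use the null noise. For $p\geqslant1$, identify $L$ with $\R^p$, with a unit of length so small that the noises used below satisfy the variance bound.

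\medskip\noindent{\bf Step 1 (case (2)).} Take $C=I_p$ and $\Gamma=(NI-\mathbf 1\mathbf 1^*)/(N-1)$. Then $\overline X=b_0$ has zero risk, so $\widehat b=\overline X$ a.e. on $\{\overline X=b_0\}\subset L^N$. Since $b_0\in L$ is arbitrary, Fubini's theorem concludes.

\medskip\noindent{\bf Step 2 (case (1)).} This step follows Stein \cite{S56}. Take $\Gamma=(1-s)I+s\mathbf 1\mathbf 1^*$, with $s=\gamma$ in case (1) and $s=0$ in case (3). Take $C$ proportional to $I_p$ and such that $\overline Z$ has law $\mathcal N(0,I_p)$. The score with respect to $b_0\in\R^p$ is then $\overline Z$.

Suppose that $f=\overline X-\widehat b$ does not vanish a.e. on $L^N$. Then $\G(f/2)=\G(f)/2+\E(\|f\|^2)/4>0$ for every $b_0\in\R^p$. Project $f/2$ on $\R^p$, and make it equivariant by averaging over the orthogonal group. The resulting statistic, still denoted by $f$, has a positive gain $\G_{b_0}$ at every $b_0$. In case (3), its gain also remains nonnegative for all the noises of $\mathcal Z$ with values in $\R^p$.

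Since $\G_{b_0}>0$, $\E_{b_0}(|f|^2)\leqslant4p$. By equivariance, for every unit vector $e$ and $u\in\R$, $\E_{ue}(f)=\phi(u)e$, where $\phi$ is odd, smooth, and bounded with a bounded derivative. Moreover, $\E_{b_0}\langle\overline Z,f\rangle$ is the divergence of $b_0\mapsto\E_{b_0}(f)$. By Jensen's inequality,
\begin{equation}\label{riccati}
0<\G_{ue}\leqslant2\phi'(u)+2(p-1)\frac{\phi(u)}u-\phi(u)^2.
\end{equation}
So, $w(u)=u^{p-1}\phi(u)$ satisfies $w(0)=0$ and $w'>u^{1-p}w^2/2$ on $(0,\infty)$. It is positive and increasing there, and
\begin{equation}\label{blow}
\frac1{w(u)}\geqslant\frac12\int_u^\infty y^{1-p}dy.
\end{equation}
This is impossible for $p\leqslant2$. Hence $\widehat b=\overline X$ a.e. on $L^N$ for every line or plane $L$.

Now, let $N\leqslant3\leqslant p$. By the affine Blaschke--Petkantschin formula (Schneider and Weil \cite{SW08}, Theorem 7.2.7), the Lebesgue measure on $L^N$ is a mixture, over the affine subspaces $L'\subset L$ of dimension $N-1$, of absolutely continuous measures on $(L')^N$. This proves case (1).

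\medskip\noindent{\bf Step 3 (case (3)).} Keep the notations of Step 2, with $p\geqslant3$. By (\ref{blow}), $0<\phi(u)\leqslant2(p-2)/u$ for $u>0$. Also, $\phi(u)\geqslant\phi(1)u^{1-p}$ for $u\geqslant1$. So,
\[
K(u)=\int_u^\infty\frac{\phi(y)}{y}dy
\]
is positive, decreasing and bounded on $\R$. It satisfies $uK(u)\leqslant2(p-2)$ on $\R$, and $K(u)\geqslant\phi(1)u^{1-p}/(p-1)$ for $u\geqslant1$.

Take $b_0=ue$ and $\xi_0=\upsilon e$, where $\upsilon$ has law $\mathcal N(0,2p-3)$. For a function $h$, write $\overline h(u)=\E[h(u+\upsilon)]$. Conditioning on $\upsilon$, the gain of $f$ in this model is
\[
\E[\G_{(u+\upsilon)e}]+2\E[\upsilon\phi(u+\upsilon)].
\]
By (\ref{riccati}) and a Gaussian integration by parts, it is at most $2(p-1)(2\overline\phi-\overline K)'(u)$. Since this gain is nonnegative, $2\overline\phi-\overline K$ is nondecreasing. It tends to $0$ at $+\infty$, and then $2\overline\phi\leqslant\overline K$.

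Finally, consider $\Upsilon(u)=\E[(u+\upsilon)K(u+\upsilon)]$. We have
\[
\Upsilon'=\overline K-\overline\phi\geqslant\frac{\overline K}2
\quad\textrm{and}\quad
\Upsilon(u)=u\overline K(u)+(2p-3)\overline K'(u)\leqslant u\overline K(u).
\]
So, $\Upsilon'(u)\geqslant\Upsilon(u)/(2u)$ for $u>0$. Moreover, $\Upsilon(u)>0$ for $u$ large. Indeed, the contribution of $\{u+\upsilon<0\}$ is exponentially small, whereas $K$ decays at most polynomially. Therefore $\Upsilon(u)\to\infty$, which contradicts $\Upsilon\leqslant2(p-2)$.
\end{proof}

\section{Back to the estimation of $b_0'$ and to correlated assets}\label{s_back}
First, assume that $b_0\in C^1([0,T];\R)$ and that the $Z^i$'s have continuous paths. Let $\varphi_1,\dots,\varphi_m\in C^1([0,T];\R)$ be orthonormal in $\mathbb L^2([0,T],dt)$, and let $\mathcal S_m$ be their span. The projection estimator of \cite{M25} is
\[
\widehat b_m'=\frac1N\sum_{i=1}^N\mathbf X^i
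\quad\textrm{with}\quad
\mathbf X^i=\sum_{j=1}^m\left(\int_0^T\varphi_j(t)dX_t^i\right)\varphi_j.
\]
The integrals are defined by integration by parts, and they coincide with Young integrals for H\"older continuous paths. Let $C_m$ be the covariance operator of $\mathbf X^1$.

\begin{corollary}
Assume (\ref{separable}), (\ref{gamma}) and $N\geqslant31$. Let $\widetilde b_m'$ be the estimator of Theorem \ref{th_main} computed from $\mathbf X^1,\dots,\mathbf X^N$. Then
\[
\E(\|\widetilde b_m'-b_0'\|^2)\leqslant\E(\|\widehat b_m'-b_0'\|^2),
\]
and the inequality is strict if $\rank(\Gamma)\geqslant31$ and $\rank(C_m)\geqslant30$.
\end{corollary}
\begin{proof}
The $\mathbf X^i$'s are jointly Gaussian with covariance $\Gamma\otimes C_m$, and their common mean is the orthogonal projection $\Pi_m(b_0')$ of $b_0'$ on $\mathcal S_m$. Apply Theorem \ref{th_main} with $\HH=\mathcal S_m$, and add $\|b_0'-\Pi_m(b_0')\|^2$ to both risks.
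\end{proof}
Theorems \ref{th_four} and \ref{th_oracle} transfer in the same way, with $C_m$ in place of $C$. For Brownian noise, $C_m$ is a multiple of the identity, so that $\mathfrak r(C_m)=m$.

Now, since $\widetilde b$ involves no bound on $C$, Theorem \ref{th_main} also covers some non-Gaussian models. Consider $N$ assets with positive prices and a common random volatility:
\[
dS_t^i=\mathtt b_0(t)S_t^idt+\Sigma_tS_t^idW_t^i\ ;\quad i\in\{1,\dots,N\}.
\]
Here $\mathtt b_0$ is continuous, and $(W^1,\dots,W^N)$ is a Brownian motion with correlation matrix $\Gamma$. The process $\Sigma$ is positive, continuous, independent of the $W^i$'s, and satisfies $\E\int_0^T\Sigma_t^2dt<\infty$. Its law is unknown. For instance, it may be the fractional volatility considered in \cite{M25}. Put $X_t^i=\int_0^tdS_u^i/S_u^i$ and $b_0(t)=\int_0^t\mathtt b_0(u)du$.

\begin{corollary}
In this model, if $\Gamma$ satisfies (\ref{gamma}) and $\rank(\Gamma)\geqslant31$, then
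\[
\E(\|\widetilde b-b_0\|^2)<\E(\|\overline X-b_0\|^2).
\]
\end{corollary}
\begin{proof}
Given $\Sigma$, the $X^i$'s satisfy (\ref{model}) and (\ref{separable}) with $R(s,t)=\int_0^{s\wedge t}\Sigma_u^2du$, which has infinite rank. Apply Theorem \ref{th_main} conditionally on $\Sigma$. Since the risk of $\overline X$ is finite, the inequality remains strict after integration.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BBBCG77} Berger, J., Bock, M.E., Brown, L.D., Casella, G. and Gleser, L. (1977). Minimax estimation of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. \emph{Ann. Statist.} {\bf 5}(4), 763--771.
\bibitem{CW01} Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} {\bf 8}, 233--248.
\bibitem{CW12} Ch\'etelat, D. and Wells, M.T. (2012). Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$. \emph{Ann. Statist.} {\bf 40}(6), 3137--3160.
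\bibitem{CM23} Comte, F. and Marie, N. (2023). Nonparametric drift estimation from diffusions with correlated Brownian motions. \emph{J. Multivariate Anal.} {\bf 198}. arXiv:2210.13173.
\bibitem{G79} Gleser, L.J. (1979). Minimax estimation of a normal mean vector when the covariance matrix is unknown. \emph{Ann. Statist.} {\bf 7}(4), 838--846.
\bibitem{G86} Gleser, L.J. (1986). Minimax estimators of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. \emph{Ann. Statist.} {\bf 14}(4), 1625--1633.
\bibitem{JS61} James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.} {\bf 1}, 361--379.
\bibitem{J97} Janson, S. (1997). \emph{Gaussian Hilbert Spaces.} Cambridge University Press.
\bibitem{M25} Marie, N. (2025). Nonparametric estimation from correlated copies of a drifted process. arXiv:2508.05259.
\bibitem{PR08} Privault, N. and R\'eveillac, A. (2008). Stein estimation for the drift of Gaussian processes using the Malliavin calculus. \emph{Ann. Statist.} {\bf 36}(5), 2531--2550.
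\bibitem{SW08} Schneider, R. and Weil, W. (2008). \emph{Stochastic and Integral Geometry.} Springer.
\bibitem{S56} Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} {\bf 1}, 197--206.
\bibitem{US22} Utpala, S. and Sriperumbudur, B.K. (2022). Shrinkage estimation of higher order Bochner integrals. arXiv:2207.06357.
\bibitem{WTCM14} Wang, C., Tong, T., Cao, L. and Miao, B. (2014). Non-parametric shrinkage mean estimation for quadratic loss functions with unknown covariance matrices. \emph{J. Multivariate Anal.} {\bf 125}, 222--232.
\end{thebibliography}
\end{document}
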